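# A SHARP THRESHOLD FOR FEATURE SELECTION IN COMPOSITE HYPOTHESIS TESTING AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known null distribution on $m$ features is perturbed on an unknown set of $r$ relevant features. The set is to be recovered from $L$ training sequences of length $n$, each drawn under its own perturbation. For $n=o(m)$ and nearly uniform distributions, Huang and Meyn determined the required $L$ up to constant factors.

We determine it up to a factor $1+o(1)$, for every $n\ge2$, with no cap on the perturbed probabilities, and for null distributions that may be far from uniform. The answer is a quantity $f$ given by a single-letter convex program:

(i) If $\limsup f<1$, the worst-case error probability of every algorithm tends to one.

(ii) If $\liminf f>1$, the relevant set is recovered by an algorithm that knows neither $r$ nor the size of the perturbations.

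**Index Terms:** Feature selection, sharp threshold, composite hypothesis testing, strong converse, adaptation

## 1. INTRODUCTION

An anomaly detector often monitors many more features than anomalies affect. The useful features have to be learned from recorded anomalies. This is difficult because each record may be short, and because a feature that is too frequent in one record may be too rare in the next, so that pooling the records erases the evidence.

Huang and Meyn [1] modeled this task with $L$ records of $n$ samples over $m$ features. Suppose the probability of each relevant feature moves by $\eta$ on average. For $n=o(m)$ and probabilities of order $1/m$, they proved that selection is possible if $Ln^2m^2\eta^4/\log m\to\infty$, and impossible if this ratio tends to zero.

We locate the transition exactly, and in a larger model. The contributions are:

(i) Hardness result: Below the threshold every algorithm fails with probability tending to one, even if it is given $r$ and $\eta$.

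(ii) Achievability result: Above the threshold a single algorithm succeeds without being given $r$ or $\eta$.

No relation between $n$ and $m$ is assumed. As an example, for the uniform null with $m\eta\to0$ and $nm\eta^2\to0$, the threshold is

$$L\,n(n-1)\,m^2\eta^4=4\big(\sqrt{\log m}+\sqrt{\log r}\big)^2 .$$

The general statement is Theorem 1.

### 1.1. Related work

The closest result is [1, Theorem 1], and we know of no later improvement for this model.

The $L$ counts of one feature pose a problem that resembles uniformity testing, where mixture lower bounds go back to Paninski [2]. Huang and Meyn [3] found the optimal small-sample error exponents for that problem. The function $v$ below, the two-point prior of Section 6.2 and the Poisson form of the exponents in (5) appear there. Gupta and Price [4] obtained constants for vanishing separation in the regimes corresponding to our $\rho\to0$ and $\rho\to\infty$, and left the intermediate regime open. Kipnis [5] found the risk when it has a nontrivial limit. These works treat a single test. In our problem the counts of a feature have no fixed total, different features are dependent, and every perturbation must be offset on other relevant features, which leaks information. Our result includes the intermediate regime.

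Boundaries of the form $\sqrt{\log m}+\sqrt{\log r}$ are known for Gaussian variable selection [6, 7]. Gaussian group selection is solved up to constants in [8], which also uses block priors. An optimization over the ranks of a non-uniform null appears in the sup-norm testing rates of [9]. The program (2) is a composite version of the error trade-off of Hoeffding [10] and Blahut [11], and our change of measure follows that tradition.

## 2. MODEL AND DEFINITIONS

### 2.1. Feature selection

The null distribution $\pi$ on $[m]$ is known, and the features are ordered so that $\pi(1)\ge\dots\ge\pi(m)$. We observe $L$ independent sequences. The $l$th consists of $n$ i.i.d. samples from a distribution $\mu^{(l)}$, and $N_j^{(l)}$ is the count of feature $j$ in it.

An *instance* is a set $\mathcal S\subset[m]$ of size $r$ together with distributions satisfying

$$\mu^{(l)}(j)=\pi(j)\quad(j\notin\mathcal S),\qquad \frac1L\sum_{l=1}^L|\mu^{(l)}(j)-\pi(j)|\ge\eta\quad(j\in\mathcal S).\tag{1}$$

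An algorithm $\psi$ maps the data to a subset of $[m]$. Its error $P_e(\psi)$ is the supremum of $\mathsf P\{\psi\ne\mathcal S\}$ over all instances. All parameters may depend on $m$, and limits are taken as $m\to\infty$.

### 2.2. Information per sequence

Let $P_x=\mathrm{Bin}(n,x)$, with expectation $\mathsf E_x$. Fix a null probability $p$ and put $W_x=P_x/P_p$. For a prior $w$ on $[0,1]$, let $w\otimes P$ be the law of $(X,N)$ when $X\sim w$ and $N\sim P_X$. For any law $Q$ on $[0,1]\times\{0,\dots,n\}$, define the Kullback–Leibler divergences

$$D_0(Q)=D(Q_N\|P_p),\qquad D_1(Q)=D(Q\|Q_X\otimes P).$$

For $A,B>0$, set

$$C(p,\eta;A,B)=\min_{Q:\ \mathsf E_Q|X-p|\ge\eta}\ \max\Big\{\frac{D_0(Q)}A,\frac{D_1(Q)}B\Big\}.\tag{2}$$

Both divergences are convex and weakly lower semicontinuous in $Q$. Hence the minimum is attained, and $C$ is convex and nondecreasing in $\eta$. Also $C>0$ for $n\ge2$ and $\eta>0$: if $D_0=D_1=0$, the first two moments of $N$ force $X=p$.

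The threshold is described by

$$f=L\min_{2\le k\le m}C\big(\pi(k),\eta;\ \log k,\ \log(k\wedge r)\big).\tag{3}$$

When $p$ and $\eta$ are understood, we write

$$\delta=\eta/p,\qquad \rho=n\eta^2/p,\qquad U=(X-p)/\eta,\qquad u=(x-p)/\eta.$$

## 3. MAIN RESULTS

Fix $c\in(0,1)$. The first assumption places no upper limit on $n$.

**Assumption 1.** $n\ge2$, $L\to\infty$, $r\to\infty$, and $r\le(1-c)m$.

The second prevents a bounded number of heavy features from deciding the problem. It holds if the number of features with probability comparable to $\pi(1)$ tends to infinity.

**Assumption 2.** $\Gamma:=\max_k\,(\pi(k)/\pi(1))^2\log k\to\infty$.

The third lets each feature fluctuate by $\eta$ without changing its average.

**Assumption 3.** $0<\eta\le(2-c)\pi(m)$.

For uniform $\pi$ there is no instance with $\eta>2/m$, so in that case Assumption 3 excludes only the edge of the feasible range.

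**Theorem 1.** *Let Assumptions 1–3 hold.*

(i) *If $\liminf f>1$, then $P_e(\psi)\to0$ for the algorithm (11), which depends only on $\pi$, $n$ and $L$.*

(ii) *If $\limsup f<1$, then $P_e(\psi)\to1$ for every algorithm. For a large enough constant $K'$, this remains true on the instances that satisfy $\|\mu^{(l)}-\pi\|_1\ge r\eta$ and $\mu^{(l)}\le K'\pi$ for all $l$.*

To evaluate $f$, let $h(a,b)=a\log(a/b)-a+b$ and

$$\Theta(z)=\min_{0\le t\le1}\max\Big\{\frac{h(1+tz,1)}A,\frac{h(1+tz,1+z)}B\Big\},\qquad
v(\delta)=\begin{cases}\delta^2,&\delta\le1,\\ \delta/(2-\delta),&1<\delta<2.\end{cases}\tag{4}$$

**Proposition 1.** *Consider any sequence of parameters with $p\to0$, $n\ge2$, $0<\delta\le2-c$ and $0<B\le A$. Then $AC\asymp\min(\rho,\rho^2)$, and*

$$C\sim\tbinom n2p^2\,\Theta(v(\delta))\quad\text{if }\rho\to0,\tag{5}$$

$$C\sim np\,\Theta(\delta)\quad\text{if }\rho\to\infty.\tag{6}$$

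Several consequences follow.

(i) For uniform $\pi$ the minimum in (3) is at $k=m$. If $n=o(m)$, the threshold is $L\binom n2\Theta(v(m\eta))=m^2$, with $A=\log m$ and $B=\log r$.

(ii) As $z\to0$, $\Theta(z)\sim z^2/\big(2(\sqrt A+\sqrt B)^2\big)$. So if $\eta$ and $n\eta^2$ are both $o(\pi(m))$,
$$f\sim\frac{L\,n(n-1)\,\eta^4}{4\max_k\pi(k)^2\big(\sqrt{\log k}+\sqrt{\log(k\wedge r)}\big)^2}.$$

(iii) In the setting of [1], $f\asymp Ln^2m^2\eta^4/\log m$. Theorem 1 thus replaces the conditions $f\to\infty$ and $f\to0$ by a threshold at $1$. Assumption 3 is not made in [1]. The achievability statement there follows from ours on replacing $\eta$ by $\eta\wedge\pi(m)\asymp\eta$, and the hard instances constructed there have uniform $\pi$ and $\eta\le1/m$.

(iv) For uniform $\pi$, longer sequences reduce the required total $nL$ until $n\asymp1/(m\eta^2)$. Beyond that point the threshold for $nL$ levels off at $m/\Theta(m\eta)$.

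Proposition 1 is proved in Section 6. We record one consequence for both halves of Theorem 1. Since $\pi(k)\le1/k$, we have $\pi(1)^2\le1/\Gamma\to0$, so the proposition applies uniformly to all $p=\pi(k)$. Let $I_k$ be the value of $\min(\rho,\rho^2)$ at $p=\pi(k)$. Then $I_k\ge I_1\ge(\pi(k)/\pi(1))^2I_k$ and $LI_k\gtrsim f\log k$. Therefore

$$LI_k\ge LI_1\gtrsim\Gamma f\qquad\text{for all }k.\tag{7}$$

## 4. PROOF OF THE HARDNESS RESULT

We first show that one feature is hard to test, even when the features that offset its perturbation are observed. We then place many such tests inside one selection problem. Both steps rest on a well-behaved near-minimizer of (2), constructed in Section 6.

**Lemma 1.** *In the setting of Proposition 1, fix $\epsilon>0$. There is a constant $K$ such that, for large $m$, there are a prior $w$ supported on $|u|\le K$ and a law $Q\ll w\otimes P$ with the following properties. Here $\xi_0=\log(Q_N/P_p)$, $\xi_1=\log\frac{dQ}{d(w\otimes P)}$, and moments are under $Q$.*

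(a) $\mathsf E|U|\ge1+1/K$.

(b) $\mathsf E\xi_0\le(1+\epsilon)AC$, $\ \mathsf E\xi_1\le(1+\epsilon)BC$, $\ \mathsf{Var}\,\xi_0\le KAC$, $\ \mathsf{Var}\,\xi_1\le KBC$.

(c) $\mathsf E\big[(\mathsf E[U|N])^2\big]\le K\rho$.

Let $k$ attain the minimum in (3). Then $f\log k\asymp LI_k$, so $k\to\infty$ by (7). Put

$$p=\pi(k),\qquad A=\log k,\qquad B=\log(k\wedge r),\qquad\kappa=\lceil B\rceil .$$

Thus $B\to\infty$ and $(\kappa+1)p\to0$. Fix $\epsilon>0$ with $LC\le1-2\epsilon$ for large $m$, and take $K,w,Q$ from Lemma 1.

### 4.1. Testing one feature

Let $\mathcal T_x$ be the trinomial law of $(N,R,n-N-R)$ with cell probabilities

$$x,\qquad(\kappa+1)p-x,\qquad1-(\kappa+1)p.$$

Let $G$ be the event $\frac1L\sum_l|X_l-p|\ge\eta$, and let $\nu$ be $w^{\otimes L}$ conditioned on $G$.

**Lemma 2.** *For large $m$, every randomized test of $\mathcal T_p^{\otimes L}$ against $\int\bigotimes_l\mathcal T_{x_l}\,d\nu$ has false alarm probability at least $\frac13e^{-(1-\epsilon)A}$ or miss probability at least $\frac13e^{-(1-\epsilon)B}$.*

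*Proof.* Extend $Q$ by drawing $R$ from its conditional law under $\mathcal T_X$. This law is $\mathrm{Bin}(n-N,t(X))$, where $t(x)=((\kappa+1)p-x)/(1-x)$.

The log-likelihood ratio of $Q$ to $w\otimes\mathcal T$ is still $\xi_1$. That of $Q_{N,R}$ to $\mathcal T_p$ is $\xi_0+\xi_2$, where $\xi_2$ compares $Q_{R|N}$ with $\mathrm{Bin}(n-N,t(p))$. We claim

$$\mathsf E\xi_2=O(AC/\kappa).\tag{8}$$

Define

$$Z=\frac{t(X)-t(p)}{\sqrt{t(p)(1-t(p))}}=-\sqrt{\frac{1-(\kappa+1)p}{\kappa p}}\;\frac{\eta U}{1-X},$$

so that $nZ^2=O(\rho/\kappa)$. Convexity of the divergence gives $\mathsf E\xi_2\le n\mathsf EZ^2$, which proves (8) when $\rho\ge1$. When $\rho<1$, bound the divergence by the chi-square divergence:

$$\mathsf E\xi_2\le\mathsf E\sum_{i\ge1}\binom{n-N}i(\mathsf E[Z^i|N])^2\le n\,\mathsf E\big[(\mathsf E[Z|N])^2\big]+O(\rho^2/\kappa^2).$$

Now $U/(1-X)=U/(1-p)+O(\eta)$ and $\eta^2\le\rho$. By Lemma 1(c), the first term is $O(\rho^2/\kappa)$. This proves (8).

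Take $L$ independent copies under $Q$, and consider the event

$$\mathcal E=G\cap\Big\{\sum_l(\xi_{0,l}+\xi_{2,l})\le(1-\epsilon)A\Big\}\cap\Big\{\sum_l\xi_{1,l}\le(1-\epsilon)B\Big\}.$$

Its probability tends to one, for three reasons.

- The probability of $G$ tends to one by Lemma 1(a), since $U$ is bounded and $L\to\infty$. In particular, $\nu$ is well defined.
- The sums of $\xi_0$ and $\xi_1$ have means at most $(1-\epsilon-2\epsilon^2)A$ and $(1-\epsilon-2\epsilon^2)B$, and variances $O(A)$ and $O(B)$. Chebyshev's inequality applies.
- The sum of $\xi_2$ is a log-likelihood ratio, so its negative part has mean at most $1$. By (8), its positive part has mean $o(A)$. Markov's inequality applies.

Let $\varphi\in[0,1]$ be a test. Changing measure on $\mathcal E$, its false alarm probability is at least $e^{-(1-\epsilon)A}\mathsf E[\varphi\mathbb I_{\mathcal E}]$. Since $\nu\ge\mathbb I_G\,w^{\otimes L}$, its miss probability is at least $e^{-(1-\epsilon)B}\mathsf E[(1-\varphi)\mathbb I_{\mathcal E}]$. One of these two expectations is at least $1/3$. ∎

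### 4.2. From one feature to many

*Groups.* Let $p_0=\eta/(2-c)\le\pi(m)$ and $d=\lceil8/c\rceil$. A *group* is a set of $d'\in[d,2d]$ features, perturbed as follows. In sequence $l$, member $l\bmod d'$ is raised by $(d'-1)p_0$, and each other member is lowered by $p_0$. The mass of the group is unchanged. Since $2(1-1/d')\ge2-c/4$, for large $L$ every member has average deviation at least $(2-c/2)p_0=\eta+cp_0/2$.

*Blocks.* Let $M=\lfloor e^B/\kappa^2\rfloor$ and $b=\lfloor k/(\kappa M)\rfloor$. Inside $[k]$, form $M$ disjoint blocks, each consisting of $b$ *candidates* and $\kappa$ groups of size $d$. This uses $o(k)$ features.

Independently for each block $i$, draw a state $y_i$. It equals $0$ with probability $1/2$, and is otherwise a uniformly chosen candidate.

- If $y_i=0$, no candidate in the block is perturbed.
- If $y_i\neq0$, draw $(X_l)\sim\nu$. In sequence $l$, add $X_l-p$ to the probability of $y_i$, and subtract $(X_l-p)/\kappa$ from each of the $\kappa$ raised group members.

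Each block keeps its total mass. The correction to group members is $o(p_0)$, so their probabilities stay nonnegative and their average deviations stay above $\eta$.

Let $M_1$ be the number of nonzero states. The blocks contain $M\kappa d+M_1=o(r)$ relevant features. Bring the total to exactly $r$ with groups outside the blocks, chosen as a fixed function of $M_1$. There is room because $r\le(1-c)m$.

Every outcome is an instance. The outside groups alone give $\|\mu^{(l)}-\pi\|_1\ge(r-o(r))(2-c/4)p_0\ge r\eta$. All deviations are $O(\eta)$, so $\mu^{(l)}\le K'\pi$.

*Proof of Theorem 1(ii).* We bound the probability of success under this prior. Recovering $\mathcal S$ recovers $\mathbf y=(y_i)$. Given $M_1$, the samples outside the blocks can be simulated, and $M_1$ can be guessed with probability $1/(M+1)$. So the success probability is at most $(M+1)P^*$, where $P^*$ is the best probability of guessing $\mathbf y$ from the counts inside the blocks.

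Let $\mathbf t_i$ list the numbers of samples that fall in block $i$ in the $L$ sequences. These totals are independent of the hidden variables, and given the totals the blocks are independent experiments. Thus $P^*=\mathsf E\prod_is_i(\mathbf t_i)$, where $s_i$ is the Bayes success probability in block $i$. It is nondecreasing, since samples can be discarded.

We use three facts from [12]. Multinomial vectors are negatively associated. So are unions of independent negatively associated families. For such a family, $\mathsf E\prod_i s_i\le\prod_i\mathsf Es_i$ whenever the $s_i$ are nonnegative nondecreasing functions of disjoint sets of coordinates. Hence $P^*\le\prod_i\mathsf Es_i$.

Fix a block $i$ and a candidate $y$ in it, and merge all features outside the block into one symbol. In the states $0$ and $y$, a sample from sequence $l$ has law

$$x\,\lambda_1+((\kappa+1)p-x)\,\lambda_2+(1-(\kappa+1)p)\,\lambda_3,$$

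with $x=p$ and $x=X_l$ respectively. Here $\lambda_1$ is the point mass at $y$, and $\lambda_2$ is uniform on the members raised in sequence $l$. The remainder $\lambda_3$ does not depend on $x$, and it is a probability distribution because $\pi(j)\ge p$ on $[k]$. The data of the block can therefore be simulated from the trinomial data of Lemma 2.

Let $\hat y$ be the Bayes estimator in the block. Applying Lemma 2 to each test $\mathbb I\{\hat y=y\}$ gives

$$1-\mathsf Es_i=\frac12\sum_{y\ne0}\Big(\mathsf P\{\hat y=y\mid y_i=0\}+\frac1b\mathsf P\{\hat y\ne y\mid y_i=y\}\Big)\ge\frac16\min\big\{be^{-(1-\epsilon)A},\,e^{-(1-\epsilon)B}\big\}.$$

We have $Mb\ge e^A/(2\kappa)$ and $e^B/(2\kappa^2)\le M\le e^B$. The success probability is therefore at most

$$(e^B+1)\exp\{-e^{\epsilon B}/(12\kappa^2)\}\to0.\qquad∎$$

## 5. A FEATURE SELECTION ALGORITHM

The algorithm adds up a score of the counts of each feature, and the score comes from the minimizer of (2). We use the known fact that Bernstein polynomials preserve log-concavity (see [13]), and include a proof.

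**Lemma 3.** *If $a_0,\dots,a_n$ is positive and log-concave, then $F(x)=\mathsf E_x[a_N]$ is log-concave on $[0,1]$.*

*Proof.* The map $(a_i)\mapsto((1-x)a_i+xa_{i+1})$ preserves log-concavity, because each ratio of consecutive new terms lies between the two corresponding old ratios. Applying it $n-2$ times leaves a log-concave triple $b_0,b_1,b_2$. Then

$$F=(1-x)^2b_0+2x(1-x)b_1+x^2b_2,$$
$$F'=n[(1-x)(b_1-b_0)+x(b_2-b_1)],\qquad F''=n(n-1)(b_0-2b_1+b_2).$$

Hence $(F'/n)^2-FF''/(n(n-1))=b_1^2-b_0b_2\ge0$, and so $FF''\le(F')^2$. ∎

**Lemma 4.** *Let $\mathcal I\subset[0,1]$ be a closed interval containing $p$ and $p+2\eta$. Let $Q$ minimize (2) under the further restriction $X\in\mathcal I$, with value $C_{\mathcal I}$. Then $\omega=Q_N/P_p$ is positive. Moreover, there are $\alpha>0$ and $\tau\ge0$ such that, with*

$$\phi(x)=\log\mathsf E_x[\omega^{-\alpha}],\qquad J=(\alpha A+B)C_{\mathcal I},$$

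*we have*

$$\phi(x)\le-J+\tau(1-|u|)\quad\text{on }\mathcal I,\ \text{with equality }Q_X\text{-a.s.},\tag{9}$$

$$Q_{N|X=x}=\omega^{-\alpha}e^{-\phi(x)}P_x,\qquad \omega^{1+\alpha}=\int e^{-\phi(x)}W_x\,Q_X(dx).\tag{10}$$

*The function $\phi$ is concave on $[0,1]$, and $Q_X$ is supported on at most two points.*

*Proof.* Write the program as minimizing $z$ subject to $D_0\le Az$, $D_1\le Bz$ and $\mathsf E|U|\ge1$. The choice $X=p+2\eta$, $N\sim P_X$ and $z$ large is strictly feasible. So there are multipliers $a_0,a_1,a_2\ge0$ with $a_0A+a_1B=1$ such that $Q$ minimizes

$$a_0D_0+a_1D_1+a_2(1-\mathsf E|U|)$$

over all laws with $X\in\mathcal I$, with value $C_{\mathcal I}>0$. Taking $X=p+\eta$ and either $N\sim P_X$ or $N\sim P_p$ shows that $a_0,a_1>0$. Put $\alpha=a_0/a_1$ and $\tau=a_2/a_1$. Then $C_{\mathcal I}/a_1=J$.

Move from $Q$ toward any such law $Q'$ with $D_1(Q')<\infty$. Differentiating $D_0$ and using the convexity of $D_1$ gives

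$$\alpha\,\mathsf E_{Q'}\log\omega+D_1(Q')+\tau(1-\mathsf E_{Q'}|U|)\ge J,$$

with equality at $Q'=Q$. The choice $X=p$, $N\sim P_p$ shows that $\omega>0$. The left side equals

$$\mathsf E_{Q'}\big[D(Q'_{N|X}\,\|\,\omega^{-\alpha}e^{-\phi(X)}P_X)-\phi(X)+\tau(1-|U|)\big].$$

Taking $X$ constant and the divergence zero gives the inequality in (9). Equality at $Q$ then gives the rest of (9) and the first formula in (10). Integrating that formula over $x$ gives the second.

Each $W_x$ satisfies $W_x(i)^2\le W_x(i-1)W_x(i+1)$, and mixtures inherit this by Cauchy–Schwarz. So $\omega^{-\alpha}$ is log-concave, and $\phi$ is concave by Lemma 3.

Since $e^\phi$ is a polynomial, $\phi$ is either strictly concave or constant. If it were constant, then $\omega=1$ and $\phi=0$, contradicting (9) at $u=1$. So equality in (9) holds at no more than one point on each side of $p$. ∎

Thus the score $\log\omega$ is a multiple of the logarithm of a sum of at most two binomial likelihood ratios.

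**The algorithm.** For each feature $k$, let

$$a_k=\max(\log k,\sqrt\Gamma),\qquad A_k=a_k+\sqrt{a_k}.$$

For each integer $1\le B\le A_k$, let $\eta_{k,B}$ be the least $\eta'\in(0,2\pi(m)]$ with $L\,C(\pi(k),\eta';A_k,B)\ge1$. If there is no such $\eta'$, discard $B$. Otherwise a least one exists, because $C$ is continuous in $\eta'$ and vanishes as $\eta'\to0$.

Let $g_{k,B}=\log\omega$ be the score from Lemma 4 for these parameters, with $\mathcal I=[0,1]$. The output is

$$\psi=\Big\{k\in[m]:\ \max_B\sum_{l=1}^Lg_{k,B}\big(N_k^{(l)}\big)\ge A_k\Big\}.\tag{11}$$

*Proof of Theorem 1(i).* First, $\sum_kA_ke^{-A_k}\to0$. Indeed, the terms with $\log k\le\sqrt\Gamma$ total at most $2\sqrt\Gamma\exp(-\Gamma^{1/4})$. The others are bounded by a tail of the convergent series $\sum_k2k^{-1}e^{-\sqrt{\log k}}\log k$.

Suppose $k\notin\mathcal S$. Since $\mathsf E_{\pi(k)}\omega=1$, Markov's inequality and a union bound over $B$ show that $k$ is selected with probability at most $A_ke^{-A_k}$.

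Suppose $k\in\mathcal S$. Fix $\epsilon>0$ with $f\ge1+\epsilon$ for large $m$, and put $B_k=\lfloor\min(A_k,(1+\epsilon)\log r)\rfloor$. We claim that $L\,C(\pi(k),\eta;A_k,B_k)\ge1$ for large $m$, uniformly in $k$.

- If $\log k\ge\sqrt\Gamma$, then $A_k\le(1+\epsilon)\log k$ and $B_k\le(1+\epsilon)\log(k\wedge r)$. So $LC\ge f/(1+\epsilon)\ge1$.
- If $\log k<\sqrt\Gamma$, then $LC\asymp LI_k/A_k\gtrsim\sqrt\Gamma$, by Proposition 1 and (7).

Hence $\eta_{k,B_k}\le\eta$. For the score $g_{k,B_k}$, conditions (1) and (9) give $\sum_l\phi(\mu^{(l)}(k))\le-LJ\le-\alpha A_k-B_k$. The Chernoff bound yields

$$\mathsf P\{k\notin\psi\}\le\exp\Big\{\alpha A_k+\sum_l\phi(\mu^{(l)}(k))\Big\}\le e^{-B_k}\le e\,\big(e^{-A_k}+r^{-1-\epsilon}\big).$$

Summing over the features, $P_e(\psi)\le(1+e)\sum_kA_ke^{-A_k}+e\,r^{-\epsilon}\to0$. ∎

## 6. PROOFS OF PROPOSITION 1 AND LEMMA 1

It suffices to treat subsequences on which $\delta$, $B/A$ and $\rho\in[0,\infty]$ converge. For Lemma 1, if no constant worked, we could first pass to a subsequence on which every fixed $K$ eventually fails. Below, $\gamma>0$ is a small constant.

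We use the Taylor formula

$$h(a,b)=(a-b)^2\int_0^1\frac{(1-y)\,dy}{b+y(a-b)}.\tag{12}$$

The function $h$ is jointly convex, and $h(a,b)\ge(\sqrt a-\sqrt b)^2$. If a law $q$ on $\{0,\dots,n\}$ has mean $nt$, then

$$D(q\|P_x)\ge D(P_t\|P_x)\ge nh(t,x).\tag{13}$$

Since $y\log^2y\le(y-1)^2$, any two laws satisfy

$$\mathsf E_q\log^2(q/q')\le\chi^2(q\|q').\tag{14}$$

Finally, the minimax theorem gives

$$\Theta(z)=\sup_{0<s<1}\frac{\Psi_s(z)}{sA+(1-s)B},\qquad\Psi_s(z)=1+(1-s)z-(1+z)^{1-s}.\tag{15}$$

So $\Theta$ is nondecreasing. By (12), $\Theta(z)/z^2$ is nonincreasing, and $A\Theta(z)\asymp z^2$ for bounded $z$.

### 6.1. The case $\rho\to\infty$

Take any feasible $Q$ and split it according to whether $X\ge p$ or $X<p$. Let $q_\pm$ be the two probabilities, and let $x_\pm$ and $t_\pm$ be the conditional means of $X$ and $N/n$. The split carries at most $\log2$ of information, so (13) and convexity give

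$$D_0+\log2\ge n\sum_\pm q_\pm h(t_\pm,p),\qquad D_1\ge n\sum_\pm q_\pm h(t_\pm,x_\pm).$$

Move each $t_\pm$ to the nearest point between $p$ and $x_\pm$. Then reflect $t_-$ and $x_-$ about $p$. Neither step increases the right sides, the second by (12). After reflection, the average of $x_\pm$ is $p+\mathsf E|X-p|\ge p+\eta$. Joint convexity now gives

$$C\ge np\,\Theta(\delta)-(\log2)/A\sim np\,\Theta(\delta),$$

since $Anp\,\Theta(\delta)\asymp\rho$.

For the reverse bound, put $\delta'=(1+\gamma)\delta$ and let $t$ attain $\Theta(\delta')$. Take $X=p(1+\delta')$, $N\sim P_{p(1+t\delta')}$ and $w=Q_X$. For $a,b\in[p,p(1+\delta')]$ we have $D(P_a\|P_b)\sim nh(a,b)$. By (14) applied to single trials, the log-likelihood ratio has variance $O(nh(a,b))$. Since $\Theta(\delta')\le(1+\gamma)^2\Theta(\delta)$ and $\gamma$ is arbitrary, (6) and Lemma 1(a),(b) follow. Part (c) is trivial here.

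### 6.2. The case $\rho\to0$

**A two-point prior.** Put $u_1=\min(1,1/\delta)$ and $u_2=1/\min(1,2-\delta)$. Let $w$ give $U$ the values $-u_1$ and $u_2$ with probabilities $1/(2u_1)$ and $1/(2u_2)$. Then

$$\mathsf E_wU=0,\qquad\mathsf E_w|U|=1,\qquad V:=\mathsf E_wU^2=v/\delta^2\asymp1,$$

where $v=v(\delta)$. Write $W=\int W_x\,dw=1+\zeta$. Norms and inner products are those of $L^2(P_p)$.

Represent $N$ as a sum of $n$ Bernoulli variables. Let $e_i$ be the $i$th elementary symmetric polynomial in their standardized versions. The $e_i$ are orthogonal, $\|e_i\|^2=\binom ni$, and $W_x=\sum_iz_x^ie_i$ with $z_x=(x-p)/\sqrt{p(1-p)}$. For bounded $u$ we have $nz_x^2=O(\rho)$. Hence, in norm,

$$\zeta=\zeta_2+O(\rho^{3/2}),\qquad W_x=1+z_xe_1+\frac{u^2}V\zeta+O(\rho^{3/2}),\tag{16}$$

where $\zeta_2=vp\,e_2/(1-p)$. In particular, $\sigma:=\|\zeta\|^2\sim\binom n2p^2v^2\asymp\rho^2$.

We need two properties of $W$. The first is that $W\ge c'$ for a constant $c'>0$. If $N/n$ and $x$ lie on the same side of $p$, then $W_x(N)\ge e^{-D(P_p\|P_x)}$. This is $e^{-O(\rho)}$ at the upper atom, and at the lower atom when $\delta\le1/2$. When $\delta>1/2$ we have $np<1$, so the only value below $np$ is $N=0$, where $W_x(0)\ge1$ for $x\le p$.

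The second is that, for each fixed $\epsilon'>0$,

$$\mathsf E_p\big[\zeta^2\,\mathbb I\{|\zeta-v|>\epsilon'\}\big]=o(\sigma).\tag{17}$$

If $\delta$ has a positive limit, then $np\to0$, $\zeta(2)=v+o(1)$ and $P_p(2)\sim\binom n2p^2$. So the value $N=2$ accounts for $(1-o(1))\sigma$, which gives (17).

If $\delta\to0$, expand $\mathsf E_p\zeta_2^4$ in the centered Bernoulli variables. A nonzero term involves two to four distinct indices, and each index contributes a factor of at most $p$. Thus $\mathsf E_p\zeta_2^4=O\big(\delta^8((np)^2+(np)^4)\big)=o(\sigma)$. Together with $\|\zeta-\zeta_2\|^2=o(\sigma)$ and $v\to0$, this gives (17).

It follows that, for uniformly bounded and uniformly Lipschitz functions $H$ on $[c'-1,\infty)$,

$$\mathsf E_p[\zeta^2H(\zeta)]=\sigma H(v)+o(\sigma),\qquad\|\zeta H(\zeta)-\zeta H(v)\|=o(\rho).\tag{18}$$

**Upper bound.** Let $t$ attain $\Theta(v)$. Set $Q_N=(1+t\zeta)P_p$, and draw $X$ given $N$ from its posterior under $w\otimes P$. By (12) and (18), uniformly in $t$,

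$$\mathsf E_Q\xi_0=\mathsf E_ph(1+t\zeta,1)\sim\frac\sigma{v^2}h(1+tv,1),$$
$$\mathsf E_Q\xi_1=\mathsf E_ph(1+t\zeta,1+\zeta)\sim\frac\sigma{v^2}h(1+tv,1+v).$$

By (14), the variances are at most $t^2\sigma$ and $(1-t)^2\sigma/c'$, which are of the order of the means.

Next, $\|Q_X-w\|_1\le\mathsf E_p|\zeta|\to0$. Also $\mathsf E_Q[U|N]=W^{-1}\int u(W_x-1)\,dw$. This has second moment $O(\rho)$, because $\|W_x-1\|^2=O(\rho)$ and $(1+t\zeta)/W^2$ is bounded.

Now carry out this construction with $(1+2\gamma)\eta$ in place of $\eta$. Then $\mathsf E_Q|X-p|\ge(1+\gamma)\eta$ for large $m$, while $v$ and $\Theta(v)$ change by factors $1+O(\gamma)$. This proves the upper bound in (5). It also proves Lemma 1 once the lower bound is known.

**Lower bound.** For $s\in(0,1)$ put $\phi_s(x)=\log\mathsf E_xW^{-s}$, which is concave by Lemma 3. All estimates below are uniform in $s$.

We have $W^{-s}-1=-s\zeta H_s(\zeta)$ with $H_s(z)=\int_0^1(1+yz)^{-1-s}dy$. By (18), this equals $-sH_s(v)\zeta+o(s\rho)$ in norm, and its mean $a$ under $P_p$ is $O(s\sigma)$. Take its inner product with the expansion of $W_x$ in (16), and use $\zeta\perp e_1$. For bounded $u$, this gives

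$$\phi_s(x)=a+\ell u-\theta\,(u^2+o(1)),\qquad\ell=o(s\rho^{3/2}),\qquad\theta=sH_s(v)\sigma/V\asymp s\sigma.\tag{19}$$

Taking the logarithm cost only $O(s^2\rho^3)=o(\theta)$.

Concavity extends this to a bound for all $u$. The function $F(u)=(a+\ell u-\phi_s(x))/\theta$ is convex, and equals $u^2+o(1)$ on bounded sets. With $u^\pm$ the positive and negative parts of $u$, define

$$\Lambda(u)=2u_2\,u^++(u_1+u_2^2/u_1)\,u^--u_2^2 .$$

The difference $u^2-\Lambda(u)$ is $(u-u_2)^2$ for $u\ge0$, and $(|u|-u_1)(|u|-u_2^2/u_1)$ for $u\le0$. It is nonnegative on the admissible range $u\ge-1/\delta$, and vanishes at the atoms of $w$. For a large constant $K_0$, convexity gives $F(u)\ge(K_0-1)|u|\ge\Lambda(u)$ when $|u|>K_0$. Hence $F\ge\Lambda-o(1)$ everywhere.

Let $Q$ minimize (2). By the upper bound, $D_0$ and $D_1$ are $O(\rho^2)$. With $\bar t=\mathsf E_QN/n$, inequality (13) gives $D_0\ge nh(\bar t,p)$ and $D_1\ge nh(\bar t,\mathsf E_QX)$. So $|\sqrt{\mathsf E_QX}-\sqrt p|=O(\rho/\sqrt n)$, and therefore $\mathsf E_QU=O(\sqrt\rho)$.

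Consequently $\mathsf E_QU^\pm\ge\frac12-o(1)$, whereas $\mathsf E_wU^\pm=\frac12$. It follows that $\mathsf E_QF\ge\mathsf E_w\Lambda-o(1)=\mathsf E_wF-o(1)$. Since $\ell\,\mathsf E_QU=o(s\sigma)$, Jensen's inequality gives

$$\mathsf E_Q\phi_s(X)\le\mathsf E_w\phi_s(X)+o(s\sigma)\le\log\mathsf E_pW^{1-s}+o(s\sigma).$$

The variational formula for the divergence gives

$$D_0\ge(1-s)\mathsf E_Q\log W-\log\mathsf E_pW^{1-s},\qquad D_1\ge-s\,\mathsf E_Q\log W-\mathsf E_Q\phi_s(X).$$

Combine these with weights $s$ and $1-s$, and use $-\log y\ge1-y$:

$$(sA+(1-s)B)\,C\ge\mathsf E_p\Psi_s(\zeta)-o(s\sigma)=\frac\sigma{v^2}\Psi_s(v)-o(s\sigma).$$

The last step applies (18) to $H(z)=\Psi_s(z)/(sz^2)=(1-s)\int_0^1(1-y)(1+yz)^{-1-s}dy$. By (15), $C\ge\sigma v^{-2}\Theta(v)-o(\sigma/A)$. This completes the proof of (5).

### 6.3. The case $\rho\asymp1$

The choice $X=p+\eta$, $N\sim P_X$ gives $AC=O(1)$. If $AC\to0$ along a subsequence, we could decrease $\eta$ so that the new value of $\rho^2$ tends to zero more slowly than $AC$. This would contradict (5) and monotonicity in $\eta$. So $AC\asymp1$, and Proposition 1 is proved.

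**Restricting the range of $X$.** Let $\gamma\le1/2$ and $\eta'=(1+\gamma)\eta$, and write $u'=(x-p)/\eta'$. Apply Lemma 4 with $\eta'$ and $\mathcal I=\{x\in[0,1]:|u'|\le1/\gamma\}$. We show that

$$C_{\mathcal I}\le(1+O(\gamma))\,C,\tag{20}$$

with an implied constant independent of $\gamma$.

Since $\mathsf E_p\omega=1$, Jensen's inequality gives $\phi(p)\ge0$ and $-\phi(x)\le\alpha\mathsf E_x\log\omega\le\alpha D(P_x\|P_p)$. Evaluating (9) at $u'=2$, we get

$$\tau\le\alpha D(P_{p+2\eta'}\|P_p)=O(\alpha).\tag{21}$$

For $x\notin\mathcal I$, let $x_e$ be the endpoint of $\mathcal I$ between $p$ and $x$. Concavity and $\phi(p)\ge0$ give $\phi(x)\le\gamma|u'|\,\phi(x_e)$. Together with (9), this yields

$$\phi(x)\le-J+\tau\big(1-(1-\gamma)|u'|\big)\qquad\text{on all of }[0,1].$$

Let $Q^\circ$ minimize the original program (2), so that $\mathsf E_{Q^\circ}|X-p|\ge\eta'/(1+\gamma)$. By the variational formula,

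$$(\alpha A+B)C\ge\alpha D_0(Q^\circ)+D_1(Q^\circ)\ge-\mathsf E_{Q^\circ}\phi(X)\ge J-2\gamma\tau .$$

With (21) and $AC\asymp1$, this proves (20).

**Moments.** Fix $\gamma$ so small that $C_{\mathcal I}\le(1+\epsilon/2)C$. From now on constants may depend on $\gamma$. By (9) at $u'=1$ and the variational formula,

$$\alpha AC\le J\le-\phi(p+\eta')\le D(P_p\|P_{p+\eta'})+\alpha\,\mathsf E_p\log\omega\le D(P_p\|P_{p+\eta'})=O(1).$$

So $\alpha$, $J$ and $\tau$ are bounded.

By (10), $\omega^{1+\alpha}=Z\bar W$, where $Z$ is a constant and $\bar W$ is an average of the $W_x$ over $\mathcal I$. We have $\|\bar W\|^2\le\max_{\mathcal I}(1+z_x^2)^n=O(1)$. Put $q=1/(1+\alpha)$. Jensen's inequality under the law $\bar WP_p$ gives

$$1=Z^q\,\mathsf E_p\bar W^q\ge Z^q\|\bar W\|^{2(q-1)}.$$

Hence $Z\le\|\bar W\|^{2\alpha}=O(1)$, and $\|\omega\|\le1+Z\|\bar W\|=O(1)$.

Take $w=Q_X$. Then $\mathsf E_Q\xi_0^2=O(1)$ by (14). By (10), $\xi_1=-\alpha\xi_0-\phi(X)$, and $\phi(X)$ is bounded by the equality in (9). So $\mathsf E_Q\xi_1^2=O(1)$. If $B/A$ has a positive limit, then $BC\asymp1$, and Lemma 1(b) follows.

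If $B/A\to0$, then $D_1(Q)\to0$. In that case replace $Q$ by $w\otimes P$, for which $\xi_1=0$. The new density $\tilde\omega=\int W_x\,dw$ is bounded in norm, and $\mathsf E_p|\tilde\omega-\omega|\to0$ by Pinsker's inequality. By uniform integrability, $\mathsf E_p[\tilde\omega\log\tilde\omega]=D_0(Q)+o(1)$. So Lemma 1(b) holds again.

In both cases $|U|\le(1+\gamma)/\gamma$ and $\mathsf E|U|\ge1+\gamma$, which give (a) and (c). ∎

## 7. CONCLUSIONS AND DISCUSSIONS

Feature selection in the model of Huang and Meyn has a sharp threshold at $f=1$, whatever the ratio of $n$ to $m$. Scoring each feature separately attains it. To first order, nothing is gained from the dependence between features or from knowing $r$ and $\eta$.

The theorem does not cover bounded $r$, where the features that offset a perturbation are too few for (8) to be negligible. It also does not cover non-uniform nulls that violate Assumption 3, or the error probability inside the window $f\to1$. A further question is how the threshold moves when $\pi$ must be estimated from a limited normal sample.
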